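# How Many Filters Does a Convexified Convolutional Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual convexified convolutional neural networks (DCCNNs) read their number of filters off the solution of a nuclear norm program, with the aim of using as few as necessary. We determine how many are necessary in the worst case. For a convexified network with $p$ patches, reproducing every decision made with normalized margin $\gamma$ takes

$$\Theta\Big(\min\Big\{p,\ \gamma^{-1}\sqrt{\log(2+p\gamma)},\ \gamma^{-2}\Big\}\Big)$$

filters. For $p$ polynomial in $1/\gamma$, the middle term is nearly the square root of the bound $\gamma^{-2}$ given by spectral truncation. A two-layer convexified network attains the bound. The lower bound holds for all continuous filters, whatever layers follow them.

We then show that the nuclear norm obstructs this saving. For an explicit network, using $r=\gamma^{-2}/\kappa^2$ filters multiplies the nuclear norm by $\exp(\Omega(\kappa\log\kappa))$, which is sharp for that network when $r\ge12\gamma^{-4/3}$. For every network, a factor $\exp(O(\kappa^2\log^3p))$ suffices. We also determine the optimal number of filters for multiclass classification.

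## 1 Introduction

The number of filters in a convolutional layer controls the size of the layer and of everything that follows it. Convexified convolutional neural networks (CCNNs), introduced by Zhang, Liang and Wainwright [1], turn this number into the rank of a parameter matrix. They relax the rank to the nuclear norm and, after training, keep a prescribed number of singular vectors. Bai, Ke and Honorio [2] derive the dual program and recover the filters from its solution. Their DCCNN framework has no rank hyperparameter, and relies on the nuclear norm to find the smallest necessary number of filters [2, Remark 1].

This leaves two questions.

- **How small can the number of filters be?** Spectral truncation preserves all decisions of normalized margin $\gamma$ with $O(\gamma^{-2})$ filters. Neither [1] nor [2] gives a better guarantee or a lower bound.
- **Can the nuclear norm find the smallest networks?** It can do so only if networks with few filters also have a moderate nuclear norm.

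In this paper we answer the first question up to absolute constants, and the second in the negative. We ask the smaller network to reproduce confident decisions on all images, since recovered filters are applied to unseen inputs and passed on to later layers.

**Related works.** The best bound we know of that holds on all images is the truncation bound $O(\min\{p,\gamma^{-2}\})$. Greedy methods give rank $O(1/\varepsilon)$ for excess smooth loss $\varepsilon$ [3], which is the same order at $\varepsilon=\gamma^2$. The scores of $n$ fixed samples can be preserved with rank $O(\sqrt n)$ [4, 5]. The effect of the number of channels in linear convolutional networks is studied in [6]. Our upper bounds use a theorem of Carl and Pajor [7], which extends the width estimates of Kashin [8] and Garnaev and Gluskin [9]. Appendix C credits the other techniques we use.

**Summary of our contribution.**

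- We show that every CCNN can be replaced by one with $O(\gamma^{-1}\sqrt{\log(2+p\gamma)})$ filters (Theorem 1).
- We prove a matching lower bound for all $p$ and $\gamma$, which no choice of activation or depth can avoid (Theorem 2).
- We show that any polynomial improvement on $\gamma^{-2}$ can require a nuclear norm exponential in a power of $1/\gamma$, and that such a norm suffices (Theorems 3 and 4).
- We find the optimal number of filters for $m$ classes. It stays bounded as $m$ grows (Theorem 5).

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$. The nuclear, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between statements. Throughout, $0<\gamma\le1/2$.

### 2.2 Convexified Convolutional Neural Networks

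An image $x=(z_1,\dots,z_p)$ is a tuple of unit patches in $\mathbb R^{d_1}$. All tuples are allowed, as happens when patches do not overlap. Our upper bounds therefore also hold for overlapping patches.

As in [1, 2], we use the Gaussian kernel. We fix its bandwidth, so that $\mathcal K(z,z')=\exp(-\|z-z'\|^2/2)$, and use the basis function

$$\phi(z)=\Big(\frac{z^{\otimes t}}{\sqrt{e\,t!}}\Big)_{t\ge0}\in\mathcal H=\bigoplus_{t\ge0}(\mathbb R^{d_1})^{\otimes t},\qquad\|\phi(z)\|=1.$$

Every polynomial in $z$ equals $\langle w,\phi(z)\rangle$ for some $w\in\mathcal H$. A matrix $A=[a_1,\dots,a_p]$ with columns in $\mathcal H$ defines the network

$$f_A(x)=\sum_{j=1}^p\langle a_j,\phi(z_j)\rangle,\qquad|f_A(x)|\le\sqrt p\,\|A\|_F.$$

Its number of filters is $\operatorname{rank}A$. Put $\Delta(A,A')=\sup_x|f_A(x)-f_{A'}(x)|/\sqrt p$.

Suppose $\|A\|_*\le1$, and let $A_{(r)}$ keep the $r$ largest singular values of $A$. The discarded ones are at most $1/r$ and sum to at most $1$, so

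$$\Delta(A,A_{(r)})\le\|A-A_{(r)}\|_F\le r^{-1/2}.\tag{1}$$

### 2.3 Margins and the Number of Filters

Let $\|A\|_*\le1$. An image is *confident* if $|f_A(x)|\ge\gamma\sqrt p$.

A *classifier with $r$ filters* is a map $x\mapsto\Psi(h(z_1),\dots,h(z_p))$, where $h$ is continuous with values in $\mathbb R^r$ and $\Psi$ is arbitrary. It is *faithful* to $A$ if it returns $\operatorname{sign}f_A(x)$ on every confident image.

A matrix $A'$ is a *compression* of $A$ if

$$\operatorname{sign}(f_A(x))\,f_{A'}(x)\ge\gamma\sqrt p/2\quad\text{for every confident }x.$$

This holds whenever $\Delta(A,A')\le\gamma/2$, and it makes $\operatorname{sign}f_{A'}$ faithful.

The DCCNN dual supplies a natural value of $\gamma$. With the hinge loss, the primal and dual solutions satisfy $\|\hat A\|_*\le\sum_i\hat\alpha_i$, because the latter is the optimal value. Take

$$A=\frac{\hat A}{\sum_i\hat\alpha_i},\qquad\gamma=\frac1{\sqrt p\,\sum_i\hat\alpha_i}.\tag{2}$$

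The confident images are then those with $|f_{\hat A}(x)|\ge1$. They include every training sample with zero loss.

## 3 Main Results

Define

$$\rho(p,\gamma)=\min\Big\{p,\ \gamma^{-1}\sqrt{\log(2+p\gamma)},\ \gamma^{-2}\Big\}.$$

We first show that $\rho$ is the optimal number of filters, and then study the nuclear norm needed to approach it. This section gives proof sketches. Complete proofs are in Appendices A and B.

### 3.1 The Optimal Number of Filters

We use two published results.

**Lemma 1** (Carl and Pajor [7], dual form). *Let $b_1,\dots,b_N$ have norm at most $1$ in a Hilbert space, and let $r\ge0$ be an integer. There is a subspace $F\subseteq\mathbb R^N$ of dimension at most $r$ such that, for all $\|u\|\le1$, the vector $(\langle b_j,u\rangle)_j$ is within $\ell_\infty$ distance*

$$\omega(N,r)=C_0\sqrt{\frac{\log(2+N/(r+1))}{r+1}}$$

*of $F$. Here $C_0$ is an absolute constant.*

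The theorem in [7] provides a subspace of codimension at most $r$ on which $\|\sum_j\lambda_jb_j\|\le\omega\|\lambda\|_1$. Its orthogonal complement is $F$.

**Lemma 2** (Borsuk–Ulam theorem for the cube). *Let $1\le r<N$, and let $h:[-1,1]^N\to\mathbb R^r$ be continuous. Some point $u$ with at least $N-r$ coordinates in $\{\pm1\}$ satisfies $h(u)=h(-u)$.*

Indeed, the $r$-skeleton of the cube is $(r-1)$-connected, so it has no continuous odd map to $S^{r-1}$ [10, Proposition 5.3.2]. Hence $h(u)-h(-u)$ vanishes somewhere on it.

**Theorem 1.** *Let $\|A\|_*\le1$. For every $r\ge1$ there is $A'$ of rank at most $2r$ with*

$$\Delta(A,A')\le\frac{C\sqrt{\log(2+p/r)}}{r}.$$

*In particular, $A$ has a compression of rank at most $C\rho(p,\gamma)$.*

*Proof Sketch:* Keep $A_{(r)}$, and apply Lemma 1 to the columns of the remainder. This multiplies the error in (1) by $O(\omega(p,r))$. The approximating point of $F$ depends nonlinearly on $\phi(z)$, but it can be chosen as a polynomial in $z$. It therefore defines $r$ further filters in $\mathcal H$. ∎

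**Theorem 2.** *For all $p$ and $\gamma$ there are a patch dimension and a matrix $A$ with $\|A\|_*\le1$ such that:*

1. *Every classifier faithful to $A$ has more than $c\rho(p,\gamma)$ filters.*
2. *There is a finite set of confident images, labeled by $\operatorname{sign}f_A$, that no $f_{A'}$ with $\operatorname{rank}A'\le c\rho(p,\gamma)$ strictly separates.*

*Proof Sketch:* Split the patch coordinates into blocks of size about $\min\{r,\log(p/r)\}$. Each position correlates its patch with one sign pattern on one block. Lemma 2 and the Sauer–Shelah lemma show that, at a constant fraction of positions, the filters confuse two patches with large and opposite scores. Combining these patches gives two confident images with opposite labels and identical convolution outputs. Part 2 also uses Lemma 3 below. ∎

The training set in part 2 has optimal dual value at most $1/(\gamma\sqrt p)$. Thus Theorem 1 with (2) is optimal among guarantees that depend only on $p$ and a bound on the dual value.

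### 3.2 The Cost in Nuclear Norm

A compression need not approximate the scores of $A$. The next lemma shows that, for our examples, it must do so after rescaling.

**Lemma 3.** *Let $Z=-Z$ be a compact set of unit vectors, let $\|v_j\|\le1$, and let $g_1,\dots,g_p$ be continuous odd functions on $Z$. Put $s(x)=\sum_j\langle v_j,z_j\rangle$ and $g(x)=\sum_jg_j(z_j)$. Let $\Gamma>0$, and suppose $g(x)>0$ for all $x\in Z^p$ with $s(x)\ge\Gamma$. Then some $\lambda\ge0$ satisfies*

$$\sum_{j=1}^p\max_{z\in Z}\big|\langle v_j,z\rangle-\lambda g_j(z)\big|\le\Gamma+2.$$

For a budget of $r$ filters, put

$$\kappa=\frac1{\gamma\sqrt r}.$$

Thus $\kappa^2$ is the factor saved relative to the truncation bound.

**Theorem 3.** *Let $1/\gamma\le r\le p/2$ and $\kappa\ge C$. There is an explicit $A$ of rank $2r$ with $\|A\|_*\le1$ such that:*

1. *Every compression $A'$ of rank at most $r$ has $\|A'\|_*\ge\exp(c\kappa\log\kappa)$.*
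2. *If $r\ge12\gamma^{-4/3}$, some compression of rank at most $r$ has $\|A'\|_*\le\exp(C\kappa\log\kappa)$.*

*Proof Sketch:* Each position reads one of $2r$ patch coordinates. With only $r$ filters, there is a closed curve of images along which $f_A$ has a large initial derivative and the compression has derivative zero. By Lemma 3 the two functions stay close after rescaling. Bernstein's inequality then forces the compression to use degrees of order $\kappa$, and degree $t$ costs a factor $\sqrt{t!}$ in $\mathcal H$. For part 2, a Chebyshev polynomial isolates the large coordinates, which can then share $r$ filters. ∎

**Theorem 4.** *Let $\|A\|_*\le1$ and $r\ge C\gamma^{-1}\sqrt{\log(2+p\gamma)}$. There is $A'$ of rank at most $r$ with $\Delta(A,A')\le\gamma/2$ and*

$$\|A'\|_*\le\exp\big(C\kappa^2\log^3(2p)\big).$$

*Proof Sketch:* Smooth the nearest-point map to $F$ with Gaussian noise and truncate its Hermite expansion. Both operations keep its values in $F$, so neither increases the number of filters. ∎

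| Allowed nuclear norm | Worst-case lower bound on filters | Upper bound |
|---|---|---|
| constant, at least $1$ | $\Omega(\gamma^{-2})$ | $O(\gamma^{-2})$ |
| polynomial in $1/\gamma$ | $\Omega(\gamma^{-2}/\log^2(1/\gamma))$ | $O(\gamma^{-2})$ |
| $\exp(\gamma^{-\eta})$, $0<\eta<1/2$ | $\Omega(\gamma^{-2+2\eta})$ | $O(\gamma^{-2+\eta}\log^3(1/\gamma))$ |
| unrestricted | $\Omega(\gamma^{-1}\sqrt{\log(1/\gamma)})$ | $O(\gamma^{-1}\sqrt{\log(1/\gamma)})$ |

*Table 1: The rank of the best compression for $p=\lceil\gamma^{-2}\rceil$, as $\gamma\to0$.*

**Remark 1.** The gap between the first and last rows occurs for DCCNN training itself. Take $A$ from Theorem 3, with $p=\lceil\gamma^{-2}\rceil$ and $\kappa$ a large constant. Train on a fine finite net of the confident images. Let $\hat A$ have least nuclear norm subject to zero hinge loss, which is the program of [2] with a sufficiently large loss weight.

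Then $A'=\gamma\sqrt p\,\hat A$ has $\|A'\|_*\le1$. Networks of nuclear norm at most $1$ are equicontinuous, so $A'$ is a compression if the net is fine enough. Hence $\operatorname{rank}\hat A=\Omega(p)$. Yet Theorem 1 reproduces every decision with $|f_{\hat A}|\ge1$ using $O(\sqrt{p\log p})$ filters.

### 3.3 Extension to Multiclass Classification

For $m\ge2$ classes, let $A=[A_1,\dots,A_m]$ with $\|A\|_*\le1$. A classifier is faithful if, on every image, it returns a class $l$ with

$$f_{A_l}(x)>\max_{l'}f_{A_{l'}}(x)-\gamma\sqrt p.$$

Define

$$\rho_m(p,\gamma)=\min\Big\{mp,\ (p/\gamma^2)^{1/3},\ \gamma^{-1}\sqrt{\log(2+p\gamma)},\ \gamma^{-2}\Big\}.$$

**Theorem 5.** *Every such $A$ has a faithful classifier $\arg\max_lf_{A'_l}$ with $\operatorname{rank}A'\le C\rho_m(p,\gamma)$. For all $m,p,\gamma$, there is such an $A$ for which every faithful classifier has at least $c\rho_m(p,\gamma)$ filters.*

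## 4 Conclusion

We determined the number of filters needed to preserve the confident decisions of a convexified network. It can be nearly quadratically smaller than the number selected by nuclear norm minimization, and in the worst case the saving requires an exponentially larger norm.

One gap remains. For general networks we place the logarithm of that norm between $\kappa\log\kappa$ and $\kappa^2\log^3p$, and we do not know its exact order. Our lower bounds also use high-dimensional patches and exponentially many images, so they do not rule out fewer filters on a small fixed sample.

## Appendix A. Detailed Proofs for Binary Classification

Our examples have a common form. Patches lie in $\mathbb R^{d+1}$, with basis $e_0,\dots,e_d$, and $\mathbb R^d$ denotes the span of $e_1,\dots,e_d$. Given $V=[v_1,\dots,v_p]\in\mathbb R^{d\times p}$ with $\|v_j\|\le1$, let $A_V$ be $V/\sqrt{dp}$, placed in the degree-one component of $\mathcal H$. Then $\|A_V\|_*\le\sqrt d\,\|A_V\|_F\le1$, and

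$$f_{A_V}(x)=\frac{s(x)}{\sqrt{edp}},\qquad s(x)=\sum_j\langle v_j,z_j\rangle.$$

An image is confident exactly when

$$|s(x)|\ge\Gamma:=\gamma p\sqrt{ed}.\tag{3}$$

### A.1 Proof of Theorem 1

**Lemma 4.** *Given $\tau_1,\dots,\tau_N\in\mathcal H$ and $r\ge0$, there are $\tau'_1,\dots,\tau'_N\in\mathcal H$, spanning at most $r$ dimensions, such that*

$$|\langle\tau_j-\tau_j',\phi(z)\rangle|\le3\omega(N,r)\|\tau_j\|\quad\text{for all }j\text{ and all unit }z.$$

*Proof.* Let $b_j=\tau_j/\|\tau_j\|$, with $b_j=0$ if $\tau_j=0$. Take $F$ and $\omega=\omega(N,r)$ from Lemma 1.

The map $y(z)=(\langle b_j,\phi(z)\rangle)_j$ is continuous. Cover the sphere by finitely many open sets, on each of which $y$ varies by at most $\omega$ in $\ell_\infty$. For each set, some point of $F$ is within $2\omega$ of all the values of $y$ there. A partition of unity combines these points into a continuous $F$-valued map within $2\omega$ of $y$.

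Approximate the coordinates of this map, in a basis $(\ell_i)$ of $F$, by polynomials $\langle w_i,\phi(z)\rangle$. By the Stone–Weierstrass theorem, we can make $\sum_i\langle w_i,\phi(z)\rangle\ell_i$ lie within $3\omega$ of $y(z)$ for all $z$. Set $\tau_j'=\|\tau_j\|\sum_i\ell_{i,j}w_i$. ∎

Apply Lemma 4 to the columns $\tau_j$ of $A-A_{(r)}$, and put $A'=A_{(r)}+[\tau_j']$. By (1) and Cauchy–Schwarz, $\sum_j\|\tau_j\|\le\sqrt{p/r}$. Hence $\Delta(A,A')\le3\omega(p,r)/\sqrt r$, which gives the first assertion.

For $r=\lceil C\gamma^{-1}\sqrt{\log(2+p\gamma)}\rceil$ we have $p/r\le p\gamma$, so the error is at most $\gamma/2$ when $C$ is large. The other two terms of $\rho$ come from $A'=A$ and from (1). ∎

### A.2 Proof of Lemma 3

By oddness, the sum to be bounded equals

$$\psi(\lambda)=\max_{x\in Z^p}\big(s(x)-\lambda g(x)\big).$$

If all $g_j$ vanish, then $s<\Gamma$ everywhere and $\lambda=0$ works. Otherwise $\psi$ is convex and tends to infinity, so it has a minimizer $\lambda$ on $[0,\infty)$.

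Let $X$ be the set of images attaining $\psi(\lambda)$. The objective is a sum over positions, so $X$ is a product set. The right and left derivatives of $\psi$ at $\lambda$ are $\max_X(-g)$ and $\min_X(-g)$.

The right derivative is nonnegative, so some $x^-\in X$ has $g(x^-)\le0$. If $\lambda=0$, then $\psi(0)=s(x^-)<\Gamma$.

If $\lambda>0$, the left derivative is nonpositive, so some $x^+\in X$ has $g(x^+)\ge0$. Change $x^-$ into $x^+$ one patch at a time. This gives $x,x'\in X$ that differ in at most one patch and satisfy $g(x)\le0\le g(x')$. Therefore

$$\psi(\lambda)=s(x')-\lambda g(x')\le s(x)+2<\Gamma+2.\qquad∎$$

### A.3 Proof of Theorem 2

Let $r=\lfloor c\rho(p,\gamma)\rfloor$. If $r=0$, take $d=1$ and all $v_j=e_1$. The images $\pm(e_1,\dots,e_1)$ are confident and have opposite labels, which proves both parts. Assume now that $r\ge1$.

**Parameters.** Put

$$b=\min\Big\{8r,\Big\lfloor\log_2\frac p{8r}\Big\rfloor\Big\},\qquad q=\lceil8r/b\rceil,\qquad d=qb.$$

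By the definition of $\rho$,

$$\frac pr\ge\frac1c\max\Big\{1,\frac{p\gamma}{\sqrt{\log(2+p\gamma)}}\Big\}\ge\frac{\sqrt{2+p\gamma}}{2c}.$$

For $c\le1/32$, this gives

$$\Big\lfloor\log_2\frac p{8r}\Big\rfloor\ge\frac12\log(2+p\gamma)\ge\frac{(\gamma r)^2}{2c^2}.$$

Also $8r\ge8(\gamma r)^2/c$. So for small $c$ we have $b\ge1$ and $\sqrt b\ge1700\gamma r$. Moreover $8r\le d\le16r\le p$ and $q2^b\le p$.

It follows that $\Gamma\le(p/64)\sqrt{b/d}$. Since $p\ge1/c$, we also have $2<\sqrt p/64\le(p/64)\sqrt{b/d}$ for small $c$. Thus

$$\Gamma+2<\frac p{32}\sqrt{\frac bd}.\tag{4}$$

**The network.** Split $[d]$ into $q$ blocks of size $b$. A *template* is a vector with entries $\pm b^{-1/2}$ on one block and zero elsewhere. Assign each of the $q2^b$ templates to $\lfloor p/(q2^b)\rfloor$ positions. This fills at least $p/2$ positions. Put $v_j=0$ at the others, and let $A=A_V$.

Let $Q=[-d^{-1/2},d^{-1/2}]^d$. For a continuous $h:Q\to\mathbb R^r$, define

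$$\delta(v)=\max\{\langle v,u\rangle:u\in Q,\ h(u)=h(-u)\}\ge0.$$

**Claim.** For every such $h$,

$$\sum_j\delta(v_j)\ge\frac p{32}\sqrt{\frac bd}.\tag{5}$$

Call a template *weak* if $\delta(v)<\frac14\sqrt{b/d}$. Call a block *weak* if more than half of its templates are weak.

The Sauer–Shelah lemma [11] says that a family of more than $\sum_{i<k}\binom bi$ sign vectors realizes every sign pattern on some $k$ coordinates. Since $\sum_{i<b/2}\binom bi\le2^{b-1}$, each weak block $\beta$ contains a set $S_\beta$ of at least $b/2$ coordinates on which its weak templates realize every pattern.

Suppose at least half of the blocks are weak. Then $S=\bigcup_\beta S_\beta$ has $|S|\ge d/4\ge2r$. Apply Lemma 2 to the points of $Q$ supported on $S$. It gives a point $u$, supported on $S$, with $h(u)=h(-u)$ and with at least $|S|/2$ coordinates of magnitude $d^{-1/2}$.

In some $S_\beta$, at least half of the coordinates have this magnitude. Choose a weak template $v$ in that block whose signs agree with $u$ on $S_\beta$. Then

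$$\langle v,u\rangle\ge\frac{b/4}{\sqrt{bd}}=\frac14\sqrt{\frac bd},$$

contradicting weakness.

So fewer than half of the blocks are weak, and at least a quarter of all templates are not weak. These templates occupy at least $p/8$ positions, which proves (5).

**Part 1.** For $u\in Q$, put $z(u)=u+\sqrt{1-\|u\|^2}\,e_0$. Given a classifier with $r$ filters $h$, apply the claim to $h\circ z$, and let $u_j$ attain $\delta(v_j)$.

The images $(z(u_j))_j$ and $(z(-u_j))_j$ have identical filter outputs at every position. By (3), (4) and (5), both are confident and their labels are opposite. The classifier is therefore not faithful.

**Part 2.** Let $Z$ be the vertex set of $Q$, and take all confident images in $Z^p$. Suppose a network of rank at most $r$ strictly separates them. Write it as $\sum_j\langle\ell_j,h(z_j)\rangle$ with $h:Z\to\mathbb R^r$.

Negating an image reverses its label, so we may replace $h$ by its odd part. Lemma 3 gives $\lambda\ge0$ with

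$$\sum_j\max_{u\in Z}\big|\langle v_j,u\rangle-\lambda\langle\ell_j,h(u)\rangle\big|\le\Gamma+2.$$

Extend $h$ multilinearly to $Q$. The extension is continuous and odd. The same inequality holds with $Q$ in place of $Z$, because a multilinear function attains its extrema at vertices.

If $h(u)=h(-u)$, then $h(u)=0$. Hence $\sum_j\delta(v_j)\le\Gamma+2$, contradicting (4) and (5). ∎

### A.4 Proof of Theorem 3

Let $d=2r$. Assign each of $e_1,\dots,e_d$ to $\lfloor p/d\rfloor$ positions, put $v_j=0$ at the others, and let $A=A_V$. Then $\|V\|_2\le\sqrt{p/d}$.

Since $r\ge1/\gamma$, we have $p\ge2r\ge2\kappa^2$. Consequently

$$\Gamma+2=\sqrt{2e}\,p/\kappa+2\le4p/\kappa.$$

#### Part 1

Let $A'$ be a compression of rank at most $r$, and put $B=\|A'\|_*$.

**Step 1: uniform approximation.** Delete the even-degree components of $A'$. This increases neither its rank nor its nuclear norm. The resulting network is

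$$g(x)=\tfrac12\big(f_{A'}(x)-f_{A'}(-x)\big)=\sum_jg_j(z_j),$$

and it still satisfies the compression inequality. Lemma 3, with $Z$ the sphere, gives $\lambda\ge0$ such that

$$|s(x)-\lambda g(x)|\le4p/\kappa\quad\text{for all }x.\tag{6}$$

As $\max s\ge p/2\ge\Gamma$, continuity gives an image with $s(x)=\Gamma$. There $g(x)\ge\gamma\sqrt p/2$, while $\lambda g(x)\le8p/\kappa$. Hence

$$\lambda\le16\sqrt{pr}.\tag{7}$$

**Step 2: a curve of images.** The functions $g_j$ span at most $r$ dimensions, and so do their tangential gradients at $e_0$. Let $P$ project $\mathbb R^d$ onto the orthogonal complement of these gradients. Then $\sum_i\|Pe_i\|^2\ge d/2$. For $I=\{i:\|Pe_i\|\ge1/2\}$, it follows that

$$\sum_{i\in I}\|Pe_i\|\ge\sum_{i\in I}\|Pe_i\|^2\ge d/4.$$

Call position $j$ *active* if $v_j=e_i$ for some $i\in I$, and in that case put $w_j=Pv_j/\|Pv_j\|$. Define $x(\theta)$ by

$$z_j(\theta)=\cos\theta\,e_0+\sin\theta\,w_j$$

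at active positions, and by $z_j(\theta)=e_0$ elsewhere. Then

$$s(x(\theta))=a\sin\theta,\qquad a\ge\lfloor p/d\rfloor\,d/4\ge p/8.$$

Put $G(\theta)=\frac12\big(g(x(\theta))-g(x(-\theta))\big)$. The choice of $P$ and (6) give

$$G'(0)=0,\qquad|a\sin\theta-\lambda G(\theta)|\le4p/\kappa.\tag{8}$$

**Step 3: the size of each degree.** Write $G=\sum_tG_t$ according to the components of $\mathcal H$. Each $G_t$ is a trigonometric polynomial of degree at most $t$.

Let $W$ be the Gram matrix of the active $w_j$. It has unit diagonal, and $\|W\|_2\le4\|V\|_2^2\le2p/r$. Let $Y_t(\theta)$ have column $z_j(\theta)^{\otimes t}-(\cos\theta\,e_0)^{\otimes t}$ at each active position, and zero elsewhere. The Gram matrix of its active columns is

$$\sum_{i=1}^t\binom ti\cos^{2(t-i)}\theta\,\sin^{2i}\theta\;W^{\circ i},$$

where $W^{\circ i}$ is the entrywise power.

By the Schur product theorem, $(\|W\|_2\,\mathrm{Id}-W)\circ W^{\circ(i-1)}\succeq0$, so $\|W^{\circ i}\|_2\le\|W\|_2$. The coefficients above sum to at most $1$, so $\|Y_t(\theta)\|_2\le\sqrt{2p/r}$.

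For even $t$, $G_t=0$. For odd $t$, $G_t(\theta)$ is the trace inner product of the degree-$t$ component of $A'$ with $(Y_t(\theta)-Y_t(-\theta))/(2\sqrt{e\,t!})$. Duality of the nuclear and spectral norms, together with (7), gives

$$\lambda\|G_t\|_\infty\le16pB/\sqrt{t!}.\tag{9}$$

**Step 4: Bernstein's inequality.** A trigonometric polynomial $T$ of degree at most $k$ satisfies $\|T'\|_\infty\le k\|T\|_\infty$. With (9), this also justifies differentiating $\sum_tG_t$ term by term.

Take $k=\lfloor\kappa/64\rfloor\ge1$ and $T(\theta)=a\sin\theta-\lambda\sum_{t\le k}G_t(\theta)$. By (8), $T'(0)=a+\lambda\sum_{t>k}G_t'(0)$. Applying the inequality to $T$ and to each $G_t$ with $t>k$, we obtain

$$\frac p8\le\frac{4pk}\kappa+16pB\sum_{t>k}\frac{k+t}{\sqrt{t!}}\le\frac p{16}+\frac{CpB}{\sqrt{(k-1)!}}.$$

Thus $B\ge c\sqrt{(k-1)!}$. For $\kappa$ large, this is at least $\exp(c\kappa\log\kappa)$, after decreasing $c$.

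#### Part 2

Let $k$ be the least odd integer with $k\ge2\kappa$, so that $k\le4\kappa$. Define

$$\chi(y)=y-\frac{\sin(k\arcsin y)}k,\qquad|y|\le1.$$

Up to sign, $\sin(k\arcsin y)$ is the Chebyshev polynomial of degree $k$. Hence $\chi(y)=\sum_{t=1}^k\chi_ty^t$ with $\sum_t|\chi_t|\le4^k$.

Clearly $|y-\chi(y)|\le1/k$. The function $\theta\mapsto\chi(\sin\theta)$ and its derivative vanish at zero, and its second derivative is at most $2k$ in magnitude. Therefore $|\chi(y)|\le k(\arcsin y)^2\le3ky^2$.

Take the standard basis of $\mathbb R^r$ together with the orthonormal discrete cosine basis, whose entries are at most $\sqrt{2/r}$ in magnitude. Let $M$ be the Gram matrix of these $d$ vectors. It has rank $r$, unit diagonal and nuclear norm $d$, and its off-diagonal entries are at most $\sqrt{2/r}$ in magnitude.

For a unit patch with coordinates $y_0,\dots,y_d$, and for $i\in[d]$,

$$\Big|y_i-\sum_{l=1}^dM_{il}\chi(y_l)\Big|\le\frac1k+3k\sqrt{\frac2r}\le\frac1{2\kappa}+\frac{20\kappa}{\sqrt r}\le\frac1\kappa.\tag{10}$$

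The last step uses $r^{3/2}\gamma^2\ge12^{3/2}>40$.

The function $\chi(y_l)$ is represented in $\mathcal H$ by $(\sqrt{e\,t!}\,\chi_te_l^{\otimes t})_{1\le t\le k}$. These $d$ vectors are orthogonal, and each has norm at most $4^k\sqrt{e\,k!}$. Let $U$ have them as columns, and set

$$A'=\frac{UMV}{\sqrt{edp}}.$$

Then $\operatorname{rank}A'\le r$, and (10) gives $\Delta(A,A')\le1/(\kappa\sqrt{ed})\le\gamma/2$. Finally,

$$\|A'\|_*\le\frac{\|U\|_2\|M\|_*\|V\|_2}{\sqrt{edp}}\le4^k\sqrt{k!}\le\exp(C\kappa\log\kappa).\qquad∎$$

### A.5 Proof of Theorem 4

If $r\ge p$, take $A'=A$. If $\kappa\le1/2$, take $A'=A_{(r)}$. We may therefore assume $1/2<\kappa\le\sqrt r\le\sqrt p$.

Put $r_0=\lfloor r/2\rfloor$ and $\varepsilon=1/(16\kappa)$. The hypothesis on $r$ gives $\omega(p,r_0)\le\varepsilon$. Let $\tau_j$ be the columns of $A-A_{(r_0)}$, so that $\sum_j\|\tau_j\|\le\sqrt{3p/r}$.

Normalize the $\tau_j$ to vectors $b_j$ as in Lemma 4. Identify their span with $\mathbb R^q$, where $q\le p$, through an orthonormal basis $o_1,\dots,o_q$. Put $Lu=(\langle b_j,u\rangle)_j$, and take $F$ of dimension at most $r_0$ from Lemma 1.

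**Step 1: smoothing.** Let $\pi(y)$ be a measurable choice of a point of $F$ nearest to $Ly$ in $\ell_\infty$. Then $\|\pi(y)\|_\infty\le2\|Ly\|_\infty$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^q$. The Gaussian maximal inequality allows us to take $\sigma=\varepsilon/(C\sqrt{\log(2p)})$ with

$$\sigma\big(\mathbb E\|L\xi\|_\infty^2\big)^{1/2}\le\varepsilon/2.$$

For $\|u\|\le1$,

$$\|Lu-\mathbb E\pi(u+\sigma\xi)\|_\infty\le\mathbb E\operatorname{dist}_\infty\big(L(u+\sigma\xi),F\big)\le\tfrac32\varepsilon.\tag{11}$$

**Step 2: a polynomial map.** Let $H_\nu$ be the orthonormal Hermite polynomials on $\mathbb R^q$. Their generating function gives

$$\mathbb E\pi(u+\sigma\xi)=\mathbb E\Big[\pi(\sigma\xi)\,e^{\langle\xi,u\rangle/\sigma-\|u\|^2/(2\sigma^2)}\Big]=\sum_\nu\frac{\beta_\nu u^\nu}{\sigma^{|\nu|}\sqrt{\nu!}},$$

where $\beta_\nu=\mathbb E[\pi(\sigma\xi)H_\nu(\xi)]\in F$. By Bessel's inequality, $\sum_\nu\beta_{\nu,j}^2\le\varepsilon^2$ for every $j$.

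Let $P(u)$ be the sum of the terms with $|\nu|\le k=\lceil6/\sigma^2\rceil$. For $\|u\|\le1$, Cauchy–Schwarz bounds each coordinate of the omitted part by

$$\varepsilon\Big(\sum_{t>k}\frac{\sigma^{-2t}}{t!}\Big)^{1/2}\le\varepsilon\Big(\sum_{t>k}(e/6)^t\Big)^{1/2}\le\varepsilon.$$

Together with (11), this gives $\|Lu-P(u)\|_\infty\le3\varepsilon$.

**Step 3: returning to $\mathcal H$.** Let $\phi_D$ keep the components of $\phi$ of degree at most $D$. Choose $D=O(\log(1/\varepsilon))$ with $\|\phi(z)-\phi_D(z)\|\le\varepsilon$, and put $u_i(z)=\langle o_i,\phi_D(z)\rangle$. Then $\|u(z)\|\le1$, and

$$|\langle b_j,\phi(z)\rangle-P_j(u(z))|\le4\varepsilon.\tag{12}$$

Define the *size* of a representation $\sum_t\langle S_t,z^{\otimes t}\rangle$ to be $\sum_t\|S_t\|$. Taking tensor products shows that size is submultiplicative. If $o_{i,t}$ are the components of $o_i$, then $u_i$ has a representation of size $\sum_{t\le D}\|o_{i,t}\|/\sqrt{e\,t!}$, which is at most $1$ by Cauchy–Schwarz.

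Each monomial $u(z)^\nu$ with $|\nu|\le k$ therefore has a representation of degree at most $kD$ and size at most $1$. So it equals $\langle w_\nu,\phi(z)\rangle$ for some $w_\nu$ with $\|w_\nu\|\le\sqrt{e\,(kD)!}$. Set

$$\tau_j'=\|\tau_j\|\sum_{|\nu|\le k}\frac{\beta_{\nu,j}\,w_\nu}{\sigma^{|\nu|}\sqrt{\nu!}},\qquad A'=A_{(r_0)}+[\tau_j'].$$

All $\beta_\nu$ lie in $F$, so $[\tau_j']$ has rank at most $r_0$ and $A'$ has rank at most $r$. By (12), $\Delta(A,A')\le4\varepsilon\sqrt{3/r}\le\gamma/2$.

There are at most $(p+1)^k$ monomials, so

$$\|A'\|_*\le1+\sqrt{3p}\,(p+1)^k\sigma^{-k}\sqrt{e\,(kD)!}.$$

Here $k=O(\kappa^2\log(2p))$, and each of $D$, $\log(kD)$ and $\log(1/\sigma)$ is $O(\log(2p))$. The stated bound follows. ∎

## Appendix B. Detailed Proofs for Multiclass Classification

### B.1 Upper Bound in Theorem 5

Fix $r\ge1$ and write $A-A_{(r)}=[T_1,\dots,T_m]$. Order the classes by decreasing $\|T_l\|_F$. The Frobenius bound in (1) gives $\|T_l\|_F\le(rl)^{-1/2}$.

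Put $l_0=\lfloor r/p\rfloor+1$, so that $l_0\ge\max\{1,r/p\}$ and $l_0p\le r+p$. Keep the blocks $T_l$ with $l<l_0$ exactly. They have at most $r$ columns in total.

For $t\ge0$, group the classes with $2^tl_0\le l<2^{t+1}l_0$. Group $t$ has at most $2^t(r+p)$ columns. Apply Lemma 4 to them with rank

$$r_t=\Big\lfloor\frac r{2(t+1)^2}\Big\rfloor.$$

Since $\sum_tr_t\le r$, adding $A_{(r)}$ back gives a matrix $A'$ of rank at most $3r$. For a class $l$ in group $t$,

$$\Delta(A_l,A_l')\le3\,\omega\big(2^t(r+p),r_t\big)\|T_l\|_F\le\frac{C(t+1)^{3/2}}{2^{t/2}}\cdot\frac{\sqrt{\log(2+p/r)}}{r\sqrt{l_0}}.$$

The first factor is bounded in $t$. Considering $r\ge p$ and $r<p$ separately, we obtain

$$\max_l\Delta(A_l,A_l')\le C\min\Big\{\frac{\sqrt{\log(2+p/r)}}r,\ \frac{\sqrt p}{r^{3/2}}\Big\}.$$

An error of at most $\gamma/4$ in every class makes $\arg\max_lf_{A_l'}$ faithful. This yields the two middle terms of $\rho_m$. The other two come from $A'=A$ and from truncation. ∎

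### B.2 Lower Bound in Theorem 5

Suppose first that $\rho_m\le8p$. Use $[A,0,\dots,0]$ with $A$ from Theorem 2. A faithful classifier must return class $1$ when $f_A\ge\gamma\sqrt p$, and another class when $f_A\le-\gamma\sqrt p$. It therefore needs more than $c\rho\ge c\rho_m/8$ filters.

Otherwise let $q=\lfloor\rho_m/(4p)\rfloor$ and $d=qp$. Then $2\le q<m$ and $\rho_m/8\le d\le\rho_m/4$. Index the coordinates of $\mathbb R^d$ by pairs $(l,j)\in[q]\times[p]$, and define

$$f_{A_l}(x)=\frac1{d\sqrt e}\sum_{j=1}^p\langle e_{(l,j)},z_j\rangle\quad(l\le q),\qquad A_l=0\quad(l>q).$$

The matrix $A$ has $d$ orthogonal nonzero columns, each of norm $1/d$. Hence $\|A\|_*=1$.

Suppose a faithful classifier has $\lfloor d/2\rfloor$ filters $h$. Define $Q$ and $z(u)$ as in Appendix A.3. Lemma 2 gives $u\in Q$ with $h(z(u))=h(z(-u))$ and with at least $d/2$ coordinates of magnitude $d^{-1/2}$. Some class $l\le q$ has at least $p/2$ of these coordinates.

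Choose signs $\zeta_j$ with $\zeta_ju_{(l,j)}\ge0$, and put $x=(z(\zeta_ju))_j$ and $x'=(z(-\zeta_ju))_j$. These images have identical filter outputs and opposite scores in every class. Since $d\le\frac14(p/\gamma^2)^{1/3}$,

$$f_{A_l}(x)\ge\frac p{2\sqrt e\,d^{3/2}}\ge\frac4{\sqrt e}\,\gamma\sqrt p>2\gamma\sqrt p.$$

Let $l'$ be the class returned on both images. Faithfulness on $x$ gives $f_{A_{l'}}(x)>\gamma\sqrt p$, and hence $f_{A_{l'}}(x')<-\gamma\sqrt p$. Class $m$ has score zero, so faithfulness fails on $x'$. More than $d/2\ge\rho_m/16$ filters are therefore needed. ∎

## Appendix C. Further Discussion on Related Works

The saving in Theorem 1 comes from the classical gap between linear and Kolmogorov widths of a Euclidean ball in $\ell_\infty$ [8, 9, 12]. That theorem combines Lemma 1 with truncation, and the dyadic allocation of ranks in Appendix B.1 is standard in the same literature. The classical lower bounds concern the worst single coordinate. Theorem 2 needs a bound on the sum of errors over positions, in dimension proportional to $r$, and the block templates provide it.

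The use of the Borsuk–Ulam theorem against continuous encoders follows DeVore, Howard and Micchelli [13]. It also gives lower bounds on sign rank [14, 15]. Lemma 3 is a duality-gap argument with one constraint, of the Shapley–Folkman type [16].

Polynomial inequalities were used to prove lower bounds for kernel methods in [17]. Separating large coordinates and spreading them by an incoherent matrix, as in Theorem 3(2), follows the idea of the truncation algorithm of Lyubarskii and Vershynin [18]. Theorems 3 and 4 quantify the kernel norm needed to pass from the linear width toward the Kolmogorov width.

Sharp dimension reduction for finitely many inner products and distances is studied in [19, 20]. Randomized truncation [21] improves on the singular value decomposition when the bias of a random low-rank matrix is measured. Here a single network must preserve the confident decisions on every image.
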